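\documentclass[aps,pra,11pt,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The cost of switching baths: a sharp two-thirds law for the maximum power of a weakly coupled quantum dot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
According to the Markovian master equation, a two-level heat engine with total damping rate $\Gamma$ reaches its maximum power $\Gamma g$ on an infinitesimal Otto cycle, with free switching between the baths. We include the work of switching by optimizing the exact dynamics of a single-level quantum dot between two unbiased wide-band leads at temperatures $T_h>T_c>0$. The controls are the level and two real tunnel amplitudes of constant total rate. They are smooth and periodic, with no bound on the range of the level or on the driving speed. We prove that, as $\Gamma\to0$, the maximum power is $\Gamma g-J_*\Gamma^{5/3}+o(\Gamma^{5/3})$. The constant $J_*$ is positive and is determined by a variational problem for a single switch. Optimal performance requires a period at least of order $\Gamma^{-2/3}$. If the two temperatures then approach a common value $T$, the leading relative loss becomes $(3\hbar\Gamma/4k_BT)^{2/3}$. We also show that, at every coupling strength, the output power is at most exponentially small at high driving frequency.
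\end{abstract}

\maketitle

\section{Introduction}

How much work is needed to move a quantum system from one heat bath to another? If that work is charged to the engine, which cycle is the most powerful? Markovian control theory treats the couplings as free of cost and cannot answer these questions. Here we answer them for a microscopic model, to leading order beyond the master equation.

Cavina, Mari, Carlini and Giovannetti~\cite{CMCG} applied Pontryagin's minimum principle to a two-level system with a controllable gap $u(t)$ and damping rates obeying $\gamma_h(t)+\gamma_c(t)=\Gamma$. They found that an infinitesimal Otto cycle is optimal. In the form given in Ref.~\cite{Erdman}, and with $\hbar=k_B=1$, its power is $\Gamma g$, where
\begin{equation}\label{g}
g:=\frac14\max_{u_h,u_c}\,(u_h-u_c)\,[f_h(u_h)-f_c(u_c)],\qquad f_\alpha(\omega):=\frac1{1+e^{\omega/T_\alpha}} .
\end{equation}
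As a realization they proposed a single-level quantum dot with wide-band leads. They also warned that infinitely many switchings may cost work, and left the microscopic analysis open.

Later studies extended the optimality of fast cycles to general rates~\cite{Erdman} and optimized multilevel systems under fast driving~\cite{Fast}, always within a master equation. Reference~\cite{Erdman} estimates the losses due to a finite period and to finite quench times. It omits the switching work, since the tunnelling Hamiltonian has zero mean in the Gibbs state of the leads. At second order in the amplitudes, however, this work is proportional to $\Gamma$, like the power itself. Coupling costs have been computed for particular families of cycles~\cite{Newman,Perarnau,Pancotti}, and the level and coupling of a dot have been optimized for slow erasure with one bath~\cite{Rolandi}. We know of no earlier determination of the loss of maximum power that covers all driving speeds.

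We keep the constraint and the realization of Ref.~\cite{CMCG}, and use the full Hamiltonian
\begin{equation}\label{H}
\hat H(t)=u(t)\,\hat d^\dagger\hat d+\sum_{\alpha=h,c}\int d\omega\Big[\omega\,\hat c^\dagger_{\alpha\omega}\hat c_{\alpha\omega}+\sqrt{\tfrac{\Gamma}{2\pi}}\;n_\alpha(t)\,(\hat d^\dagger\hat c_{\alpha\omega}+{\rm h.c.})\Big].
\end{equation}
The fermionic leads have zero chemical potential and temperatures $T_h>T_c>0$. The amplitudes form a real unit vector $n=(n_h,n_c)=(\cos\theta,\sin\theta)$, and $\gamma_\alpha=\Gamma n_\alpha^2$. A \emph{protocol} is any smooth pair $(u,n)$ with some period $\tau=2\pi/\Omega$. These assumptions hold in all our theorems. We write $P$ for the mean output power in the periodic steady state, $P_{\max}(\Gamma,\tau)$ for its supremum over $\tau$-periodic protocols, and $P_{\max}(\Gamma)$ for its supremum over all protocols.

The result comes from a competition between two losses. Strokes of duration $L$ lose a power of order $\Gamma/L$ through switching. They also lose a power of order $\Gamma(\Gamma L)^2$, because the population drifts away from its best value. A balance of this kind is familiar for Otto cycles with an imposed dead time~\cite{Kosloff}, and from M\"uller's theory of fine phase mixtures~\cite{Muller}. In our problem neither the strokes nor their cost are imposed. The main task is to derive both from Eq.~\eqref{H}, and to show that no other driving does better.

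We first obtain an exact bound that excludes infinitesimal cycles. We then define the least cost of a switch and express the maximum power through it. Finally we evaluate this cost for a small temperature difference. The longer proofs are in the appendices.

\section{Exact power and the failure of infinitesimal cycles}

Let $D:=i\,d/dt$ and $\hat v(\omega):=\int v(t)e^{i\omega t}dt$. For a pair of functions $A=(A_h,A_c)$, the operator $A(D)$ multiplies the wave $e^{-i\omega t}$ in component $\alpha$ by $A_\alpha(\omega)$. We write $\av{\cdots}$ for the average over a period, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mathbb R)$. The controls are combined into
\begin{equation}\label{w}
w(t):=e^{-i\phi(t)}n(t),\qquad \dot\phi=u,\qquad\text{so that}\quad |w|=1,\quad w^\dagger Dw=u .
\end{equation}

The wide-band scattering problem has a standard exact solution~\cite{Jauho,Moskalets}. An electron arriving from lead $\beta$ with energy $\omega$ creates an amplitude $e^{-i\phi}\chi$ on the dot, up to a constant phase. It leaves as the incoming wave plus a two-component wave $\zeta$, where
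\begin{equation}\label{chi}
\chi(t)=-\sqrt\Gamma\int_{-\infty}^t e^{-\Gamma(t-r)/2}\,\bar w_\beta(r)\,e^{-i\omega r}dr,\qquad
\zeta=\sqrt\Gamma\,w\chi=\sum_{k\in\mathbb Z}\zeta_k\,e^{-i(\omega+k\Omega)t}.
\end{equation}
For $k\ne0$, $|\zeta_k|^2$ is the probability of taking the energy $k\Omega$ from the controls. The total output power, including the work done on the couplings, is therefore
\begin{equation}\label{P}
P=I_f[\omega],\qquad I_f[A]:=\sum_\beta\int\frac{d\omega}{2\pi}f_\beta(\omega)\sum_k|\zeta_k|^2\,[A(\omega)-A(\omega+k\Omega)] .
\end{equation}
The function $e^{i\omega t}\chi$ and each of its time derivatives are $O(1/|\omega|)$. Hence $I_f[A]$ converges absolutely if $|A(\omega+k\Omega)-A(\omega)|\le C|k|$. We call such $A$ admissible.

If $w_\beta=\sum_lc_le^{-i\omega_lt}$, then $\sum_k|\zeta_k|^2=\Gamma\av{|\chi|^2}=\Gamma^2\sum_l|c_l|^2/[(\omega-\omega_l)^2+\Gamma^2/4]$. Thus, for bounded $A$,
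\begin{equation}\label{in}
\sum_\beta\int\frac{d\omega}{2\pi}A_\beta(\omega)\sum_k|\zeta_k|^2=\Gamma\av{w^\dagger A^\Gamma(D)w},
\end{equation}
where $A^\Gamma$ is the convolution of $A$ with the normalized Lorentzian of full width $\Gamma$. By Plancherel's identity, the correlation function of the dot is
\begin{equation}\label{G}
G(t,t'):=\sum_\beta\int\frac{d\omega}{2\pi}f_\beta\,\bar\chi(t)\chi(t')=(\psi^{t'},f(D)\psi^t),\qquad
\psi^t(r):=\sqrt\Gamma\,e^{-\Gamma(t-r)/2}\,1_{r<t}\,w(r).
\end{equation}
Since $\|\psi^t\|=1$, the population $p(t):=G(t,t)$ lies in $[0,1]$. From $\av{\zeta^\dagger(D-\omega)\zeta}=\Gamma\av{u|\chi|^2}+\Gamma\av{\bar\chi(D-\omega)\chi}$ and the Fourier series of $\chi$ we obtain
\begin{equation}\label{exact}
P/\Gamma=\av{w^\dagger Df^\Gamma(D)w}-\av{up}.
\end{equation}

Because $u$ is unrestricted, Eq.~\eqref{exact} is hard to bound directly. We use the Pauli principle instead. The weights in Eq.~\eqref{P} define a finite measure $\mu_f$ on the outgoing energies $\omega'=\omega+k\Omega$, with
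\begin{equation}\label{out}
\int e^{i\omega's}d\mu_f(\omega')=\Gamma\av{G(t,t-s)\,w^\dagger(t)w(t-s)}.
\end{equation}
If $f$ is replaced by $1$, then $G(t,t-s)=e^{-\Gamma|s|/2}$. Equation~\eqref{in} with $A=e^{i\omega s}$ shows that the incoming and outgoing energies are then equally distributed. So $I_1[A]=0$ for bounded $A$, and by truncation and dominated convergence for all admissible $A$.

Now write $\omega=B+B_+-B_-$ with admissible terms and $B_\pm\ge0$. We have $-I_f[B_-]=I_{1-f}[B_-]$. Dropping the outgoing terms from this expression and from $I_f[B_+]$ gives
\begin{equation}\label{pauli}
P\le I_f[B]+\Gamma\av{w^\dagger[fB_++(1-f)B_-]^\Gamma(D)\,w}.
\end{equation}

\begin{theorem}\label{t1}
For every $\Gamma>0$, every protocol with $\Omega\ge T_h$ satisfies $P\le\Gamma\,\Omega\,e^{-\Omega/2T_h}$.
\end{theorem}

\begin{proof}
Let $B(\omega)\in(-\Omega/2,\Omega/2]$ be the remainder of $\omega$ modulo $\Omega$, and let $B_\pm$ be the positive and negative parts of $\omega-B$. Then $I_f[B]=0$, and
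$fB_++(1-f)B_-\le\max_{k\ge1}k\Omega\,e^{-(k-1/2)\Omega/T_h}=\Omega\,e^{-\Omega/2T_h}$. Insert this into Eq.~\eqref{pauli}.
\end{proof}

The limit $\tau\to0$ thus gives no output. This quantifies the requirement that the driving be slower than the bath correlations~\cite{Erdman}.

\section{The cost of a switch}

Let $u_h>u_c$ maximize Eq.~\eqref{g}. The working point of the Markovian engine is described by
\begin{gather}
\Delta:=u_h-u_c,\qquad \lambda^*:=-\frac{u_h+u_c}2,\qquad f_h(u_h)=:p^*+\delta,\qquad f_c(u_c)=:p^*-\delta,\nonumber\\
y_\alpha:=\tanh\frac{u_\alpha}{2T_\alpha},\qquad N_\alpha:=2-y_\alpha^2-y_hy_c,\qquad b_\alpha:=\frac{N_\alpha}{8T_\alpha},\qquad \kappa:=\frac{16g}{N_hN_c}.\label{par}
\end{gather}
In particular $g=\delta\Delta/2$. The particle-hole map $(u,w,p)\mapsto(-u,\bar w,1-p)$ preserves Eq.~\eqref{exact}, so $1-p^*$ is an equivalent working point.

We measure losses by the distance of Pontryagin's pseudo Hamiltonian from its optimal value. For this we need a costate defined at every population. It is constructed in Appendix~\ref{A}.

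\begin{lemma}\label{l1}
The maximizer of Eq.~\eqref{g} with $u_h>u_c$ is unique, and $p^*<1/2$. There is a smooth function $\lambda$ on $[0,1]$, with $\lambda(p^*)=\lambda^*$ and $\lambda(1-p)=-\lambda(p)$, such that
\begin{equation}\label{a}
a_\alpha(p,\omega):=g-[\omega+\lambda(p)]\,[f_\alpha(\omega)-p]\ \ge\ c\,\dist(p,\{p^*,1-p^*\})^2
\end{equation}
for some $c>0$. The function $V_\alpha(\omega):=a_\alpha(p^*,\omega)$ vanishes only at $u_\alpha$, and
\begin{equation}\label{taylor}
a_\alpha(p^*+\xi,u_\alpha+k)=\kappa\xi^2+b_\alpha(k+\xi/b_\alpha)^2+O(|\xi|^3+|k|^3).
\end{equation}
\end{lemma}

A \emph{switch} is a smooth pair $(u,n)$ on the real line with $u=u_h$, $n_c=0$ for all sufficiently negative $t$, and $u=u_c$, $n_h=0$ for all sufficiently positive $t$. Its cost, and the least cost, are
\begin{equation}\label{sigma}
E[w]:=\sum_\alpha\int_{\omega\ne u_\alpha}\frac{d\omega}{2\pi}\,V_\alpha(\omega)\,|\hat w_\alpha(\omega)|^2,\qquad \sigma:=\inf_{\rm switches}E[w].
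\end{equation}
The dimensionless number $\sigma$ depends only on $T_c/T_h$. Turning a coupling on or off spreads the tunnelling energies around $u_\alpha$, and $V_\alpha$ is the resulting loss per unit time, in units of $\Gamma$. A slow transition is also costly, because one level cannot be at $u_h$ and $u_c$ at once. Appendix~\ref{B} makes this precise and proves that $0<\sigma<\infty$.

\section{Maximum power at weak coupling}\label{main}

Define
\begin{equation}\label{J}
J(L):=\frac\sigma L+\frac{\kappa\delta^2L^2}{12},\qquad L_*:=\Big(\frac{6\sigma}{\kappa\delta^2}\Big)^{1/3},\qquad J_*:=J(L_*)=\Big(\frac{9\kappa\delta^2\sigma^2}{16}\Big)^{1/3},
\end{equation}
with $J(0)=\infty$. The point $L_*$ is the unique minimizer of $J$ on $[0,\infty)$. Our main result is the following.

\begin{theorem}\label{t2}
Fix $T_h>T_c>0$. Then $J_*>0$ and, as $\Gamma\to0$,
\begin{equation}\label{law}
P_{\max}(\Gamma)=\Gamma g-J_*\Gamma^{5/3}+o(\Gamma^{5/3}).
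\end{equation}
If the period is prescribed, with $\Gamma^{2/3}\tau\to\tau_0\in[0,\infty)$, then
\begin{equation}\label{law2}
\frac{\Gamma g-P_{\max}(\Gamma,\tau)}{\Gamma^{5/3}}\ \longrightarrow\ \min_{N=1,2,\dots}J\Big(\frac{\tau_0}{2N}\Big).
\end{equation}
\end{theorem}

Appendices~\ref{C} and~\ref{D} prove that no protocol exceeds these values, and Appendix~\ref{E} constructs protocols that reach them. By Eq.~\eqref{law2}, any family of protocols that attains Eq.~\eqref{law} has $\tau\ge[2L_*-o(1)]\,\Gamma^{-2/3}$. This period is long compared with the bath correlation time and short compared with the relaxation time.

The cycle that attains Eq.~\eqref{law} has two strokes of duration $L_*\Gamma^{-2/3}$, joined by nearly optimal switches. The population oscillates around $p^*$ with an amplitude of order $\Gamma^{1/3}$. During a stroke the level follows $u\simeq u_\alpha-(p-p^*)/b_\alpha$. This line is tangent to the isotherm $[f_\alpha(u)-p]^2=g|f'_\alpha(u)|$ of Ref.~\cite{CMCG}, so the isotherms that collapse to points in the Markovian optimum reappear as short arcs. Two thirds of the loss is due to switching, and one third to the drift of the population.

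The absence of a bias matters. A static dot with $\gamma_h=\gamma_c=\Gamma/2$, operated as a thermoelectric generator~\cite{Esposito} against a chemical potential difference $\Delta$, yields the Landauer power $\Gamma\Delta[f_h^\Gamma(u_h)-f_c^\Gamma(u_c)]/4=\Gamma g+O(\Gamma^2)$. The master equation gives the static and cyclic engines the same power. By Eq.~\eqref{law}, the static engine beats every protocol once $\Gamma$ is small enough.

\section{Small temperature difference}

When the temperatures are close, the optimal switch is slow and its cost can be computed.

\begin{theorem}\label{t3}
Let $T_c\uparrow T_h=T$. Then $\sigma/2\delta\to1$ and $J_*/g\to(3/4T)^{2/3}$.
\end{theorem}

With the limit $\Gamma\to0$ taken first, the leading relative loss is therefore $(3\hbar\Gamma/4k_BT)^{2/3}$. This term is about $4\%$ at $\hbar\Gamma=0.01\,k_BT$.

\begin{proof}
Put $b:=2\delta/\Delta$. By Appendix~\ref{A}, both $u_\alpha$ tend to one finite value $u_0$, $b$ has a positive limit, and $b_\alpha/b\to1$. The functions $V_\alpha$ converge in $C^2_{\rm loc}$ to $(\omega-u_0)[f_h(u_0)-f_h(\omega)]$. They grow linearly at infinity and have bounded second derivatives, uniformly in the limit. Hence $\tilde V_\alpha(k):=V_\alpha(u_\alpha+\Delta k)/(b\Delta^2)$ tends to $k^2$ locally uniformly, and
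\[
c\min(k^2,\Delta^{-2})\le\tilde V_\alpha(k)\le Ck^2 .
\]
Shift the level by $\lambda^*$ and measure time in units of $1/\Delta$. The two levels become $\pm1/2$, and $E=b\Delta\,\tilde E=2\delta\tilde E$, where $\tilde E$ is built from $\tilde V$. The functional built from $k^2$ is
\begin{align}
E_0[w]&=\int\big[\dot\theta^2+\cos^2\!\theta\,(u-\tfrac12)^2+\sin^2\!\theta\,(u+\tfrac12)^2\big]dt\nonumber\\
&=\int\big[\dot\theta^2+\sin^2\!\theta\cos^2\!\theta+(u-\tfrac12\cos2\theta)^2\big]dt\ \ge\ \int\Big|\frac{d}{dt}\cos^2\theta\Big|\,dt .\label{kink}
\end{align}
The last step is the usual bound for a domain wall~\cite{Modica}. The profile $\tan\theta=e^t$, $u=\frac12\cos2\theta$ has $E_0=1$. Cutting off its tails gives switches with $E_0$ arbitrarily close to $1$. For each fixed switch $\tilde E\to E_0$ by dominated convergence, so $\limsup\sigma/2\delta\le1$.

Conversely, take nearly optimal switches. In the rescaled variables, Eqs.~\eqref{shift} and~\eqref{well} hold with uniform constants, so the switches have a crossing in the sense of Appendix~\ref{B}. Center them there. Lemma~\ref{l2} gives a limiting connection with $E_0\le\liminf\sigma/2\delta$. By Eqs.~\eqref{shift} and~\eqref{well} it lies in $H^1_{\rm loc}$, and $\cos^2\theta$ comes arbitrarily close to both $0$ and $1$. Equation~\eqref{kink} then gives $E_0\ge1$.

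Finally, $(J_*/g)^3=36\sigma^2/(\Delta^2N_hN_c)$. Since $\sigma/\Delta\sim b$ and $N_\alpha\sim8bT$, this tends to $9/(16T^2)$.
\end{proof}

In the original units the limiting profile is $\gamma_c(t)=\Gamma/(1+e^{-2\Delta t})$, with the level at the weighted mean $u=(\gamma_hu_h+\gamma_cu_c)/\Gamma$.

\section{Conclusions}

For the wide-band dot with real amplitudes and constant total rate, the Markovian maximum power of Ref.~\cite{CMCG} is correct to first order in $\Gamma$. It cannot be attained at any sufficiently small positive $\Gamma$. The relative deficit is of order $\Gamma^{2/3}$, which is larger than the effect of level broadening, and we have determined its coefficient. The infinitesimal cycle is replaced by one whose period diverges as $\Gamma^{-2/3}$.

Some questions remain open. We have a closed form for $\sigma$ only in the limit of equal temperatures. Our estimates are not uniform as $T_c\to0$, where the correlations of the cold lead decay algebraically. We have also not treated a total rate that is merely bounded by $\Gamma$.

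\appendix

\section{The Markovian optimum and its costate}\label{A}

We prove Lemma~\ref{l1}. Upper signs refer to $\alpha=h$ and lower signs to $\alpha=c$.

\emph{Uniqueness.} Let $\Psi(u_h,u_c)$ be the product in Eq.~\eqref{g}. For $u_h>u_c$ it is positive exactly in the cone $0<u_c<u_h<u_cT_h/T_c$. It vanishes on the boundary of the cone and at infinity, so the maximum is a critical point. There
\[
-f'_\alpha(u_\alpha)=\frac{1-y_\alpha^2}{4T_\alpha}=b:=\frac{2\delta}\Delta,\qquad 4\delta=y_c-y_h .
\]
Since $u_\alpha=2T_\alpha\artanh y_\alpha$, the relation $b\Delta=2\delta$ becomes $\Xi(y_h)=\Xi(y_c)$, with $\Xi(y):=y+(1-y^2)\artanh y$. The derivative $\Xi'=2(1-y\artanh y)$ changes sign once in $(0,1)$, at a point $y_0$. So $y_h<y_0<y_c$, and $y_h$ is a decreasing function of $y_c$. The ratio $T_c/T_h=(1-y_c^2)/(1-y_h^2)$ is then strictly decreasing in $y_c$. This proves uniqueness, and shows that $y_\alpha\to y_0$ as $T_c/T_h\to1$. Also $p^*<1/2$, since both levels are positive.

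\emph{A costate for each population.} Let $0<p\le1/2$ and $x=\ln[(1-p)/p]$. The function $H_\alpha(\lambda):=\max_\omega(\omega+\lambda)[f_\alpha(\omega)-p]$ is convex and non-negative, and it vanishes at $\lambda=-T_\alpha x$. Hence $H_h=H_c=:H$ for some $\lambda\in[-T_hx,-T_cx]$. If $H>0$, any maximizers $\omega_\alpha$ satisfy $d_\alpha:=\pm(\omega_\alpha+\lambda)>0$, and
\[
4g\ge\Psi(\omega_h,\omega_c)=H\,(d_h+d_c)(d_h^{-1}+d_c^{-1})\ge4H .
\]
Thus $H\le g$. Equality forces $\omega_\alpha=u_\alpha$ and $d_h=d_c$, hence $\lambda=\lambda^*$ and $p=p^*$. At $p=p^*$ equality does hold, because the trial values $\omega=u_\alpha$ give $H_h+H_c\ge\delta\Delta=2g$. Therefore $V_\alpha\ge0$, with $u_\alpha$ as its only zero. For $p=0$, a sufficiently negative $\lambda$ gives $H_\alpha<g$.

\emph{Expansion.} Near $p^*$ take $\lambda=\lambda^*+\xi/b+\lambda_2\xi^2$, with $\xi=p-p^*$. To second order,
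\[
a_\alpha(p^*+\xi,u_\alpha+k)=b\Big(1\mp\frac{\Delta y_\alpha}{4T_\alpha}\Big)k^2+2k\xi+\Big(\frac1b\mp\delta\lambda_2\Big)\xi^2 .
\]
Using $\Delta/4T_\alpha=(y_c-y_h)/[2(1-y_\alpha^2)]$, the coefficient of $k^2$ is $b_\alpha$, and $1-b/b_\alpha=\mp y_\alpha(y_c-y_h)/N_\alpha$. Complete the square, and choose $\lambda_2$ so that the remaining coefficient of $\xi^2$ is the same for both baths. Since $y_cN_h-y_hN_c=2(y_c-y_h)$ and $g=\delta^2/b$, this coefficient is
\[
\frac1b-\frac1{2b_h}-\frac1{2b_c}=\frac{(y_c-y_h)^2}{bN_hN_c}=\kappa .
\]
This proves Eq.~\eqref{taylor}. The quadratic form is positive definite, $V_\alpha$ has no other zero, and $a_\alpha$ grows linearly in $|\omega|$ for $p$ near $p^*$. Hence, as $p\to p^*$ and uniformly in $\omega$,
\begin{equation}\label{near}
a_\alpha(p,\omega)\ge[\kappa-o(1)]\,(p-p^*)^2,\qquad a_\alpha(p,\omega)\ge c\min\{1,(\omega-u_\alpha)^2\}.
\end{equation}

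\emph{Gluing.} The map $(p,\omega,\lambda)\mapsto(1-p,-\omega,-\lambda)$ covers $p\ge1/2$. The condition $\max_\alpha H_\alpha<g$ is open in $p\in[0,1]$ and convex in $\lambda$. A finite partition of unity therefore joins constant costates to the polynomial ones near $p^*$ and $1-p^*$. Replacing $\lambda(p)$ by $[\lambda(p)-\lambda(1-p)]/2$ preserves the condition. Equation~\eqref{a} follows from Eq.~\eqref{near} and compactness.

\section{Properties of the switching cost}\label{B}

We extend $E$ to bounded measurable $w:\mathbb R\to\mathbb C^2$ by Eq.~\eqref{sigma}, with $E=\infty$ unless each $\hat w_\alpha$ is locally square integrable away from $u_\alpha$. Then $\sqrt E$ is a seminorm. Put $z_\alpha(t):=e^{iu_\alpha t}w_\alpha(t)$. By Lemma~\ref{l1}, $V_\alpha(u_\alpha+k)$ is comparable to $k^2/(1+|k|)$. Thus $E\le C\|w\|^2_{H^{1/2}}$ and $E\le C\|\dot z\|^2$. In particular $\sigma<\infty$. If $E[w]<\infty$, then
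\begin{equation}\label{shift}
\|z(\cdot+s)-z\|^2=\int_{k\ne0}\frac{dk}{2\pi}\,4\sin^2\frac{ks}2\,|\hat z(k)|^2\le C(1+s^2)E[w].
\end{equation}
Indeed, $z(\cdot+s)-z$ is an $L^2$ function plus a polynomial arising from $k=0$. The polynomial vanishes because $z(\cdot+s)-z$ is bounded and has zero long-time mean.

Controls take values in the compact smooth surface $\mathcal M:=\{e^{-i\phi}(\cos\theta,\sin\theta)\}\subset\mathbb C^2$. For $w$ with values in $\mathcal M$, define the local hot fraction $\nu(t):=\int_0^1|w_h(t+s)|^2ds$. It satisfies $|\dot\nu|\le1$.

Let $s_0:=\pi/2\Delta$. The values of $z_h\bar z_c=e^{i\Delta t}n_hn_c$ at $t$ and $t+s_0$ are perpendicular in the complex plane. Each is therefore no larger than their difference, which gives $|z_h(t)z_c(t)|\le2|z(t+s_0)-z(t)|$. Since $\nu(1-\nu)=\int_0^1\!\int_0^1|z_h(t+s)z_c(t+s')|^2ds\,ds'$, it follows that
\begin{equation}\label{well}
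\nu(t)[1-\nu(t)]\le12\,|z(t+s_0)-z(t)|^2+6\int_0^1|z(t+s)-z(t)|^2ds .
\end{equation}
For a switch, $\int\nu(1-\nu)\,dt\ge\int\nu(1-\nu)|\dot\nu|\,dt\ge1/6$. Equations~\eqref{shift} and~\eqref{well} now give $\sigma>0$.

Consider a sequence of controls with $\int\nu(1-\nu)\,dt\le C$ on some intervals. Since $|\dot\nu|\le1$, the set where $1/4\le\nu\le3/4$ is covered by a bounded number of unit intervals. Along a subsequence it therefore splits into finitely many groups, with bounded diameters and diverging mutual distances. We call a group a \emph{crossing} if $\nu>3/4$ on one side of it and $\nu<1/4$ on the other.

A \emph{connection} is a measurable $w:\mathbb R\to\mathcal M$ with $\nu\ge3/4$ near one end of the line and $\nu\le1/4$ near the other. If the controls are centered at a crossing whose distance from the ends of the intervals diverges, any $L^2_{\rm loc}$ limit is a connection.

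\begin{lemma}\label{l2}
Let $E^j$ be defined like $E$ from continuous symbols $V^j_\alpha\ge0$. Suppose that $V^j_\alpha\to V_\alpha$ locally uniformly, and that $\liminf_j\inf_{|\omega|>K}V^j_\alpha\to\infty$ as $K\to\infty$. If $\sup_t|v_j(t)|$ and $E^j[v_j]$ are bounded, a subsequence of $v_j$ converges in $L^2_{\rm loc}$ to a function $v$ with $E[v]\le\liminf_jE^j[v_j]$. The same holds with $(\omega-u_\alpha)^2$ in place of $V_\alpha$.
\end{lemma}

\begin{proof}
Pass to a subsequence that realizes the lower limit. Split $v_j$ with a smooth frequency cutoff equal to $1$ on $[-K,K]$. The low-frequency parts are uniformly bounded and uniformly Lipschitz. The high-frequency parts are small in $L^2$ for large $K$ and $j$. This gives compactness.

Let $0\le\Theta_\alpha\le1$ be smooth, with compact support avoiding $u_\alpha$. The operator $(\Theta\sqrt V)(D)$ has a Schwartz kernel, so $(\Theta\sqrt V)(D)v_j\to(\Theta\sqrt V)(D)v$ pointwise. On the support of $\Theta$ we have $V\le[1+o(1)]V^j$. Fatou's lemma gives $\|(\Theta\sqrt V)(D)v\|^2\le\liminf E^j[v_j]$. Take the supremum over $\Theta$.
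\end{proof}

\begin{lemma}\label{l3}
Every connection satisfies $E[w]\ge\sigma$.
\end{lemma}

\begin{proof}
Assume $E[w]<\infty$. The map $w(t)\mapsto\bar w(-t)$ preserves $E$, so we may put the hot end on the left. By Eqs.~\eqref{shift} and~\eqref{well}, $w_c\in L^2(-\infty,0)$ and $w_h\in L^2(0,\infty)$. The equality in Eq.~\eqref{shift} also shows that
\[
[z]^2:=\int_{-1}^1s^{-2}\|z(\cdot+s)-z\|^2ds\le CE[w].
\]
Choose a smooth $\phi_0$ equal to $u_ht$ for $t<-1$ and to $u_ct$ for $t>1$, and put $q:=e^{i\phi_0}w$. Each $q_\alpha$ is $z_\alpha$ times a Lipschitz phase. This phase varies only on a half-line where $z_\alpha$ is square integrable. Hence $[q]<\infty$.

We smooth $q$ by mollifying and projecting, as in Ref.~\cite{Brezis}. Its mollification $q_\epsilon$ at scale $\epsilon$ satisfies $\dot q_\epsilon\in L^2$ and $\|q_\epsilon-q\|+[q_\epsilon-q]\to0$. Moreover, uniformly in $t$,
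\[
\dist(q_\epsilon(t),\mathcal M)^2\le C\iint_{|r-r'|<2\epsilon}\frac{|q(r)-q(r')|^2}{(r-r')^2}\,dr\,dr'\to0 .
\]
Let $\Pi$ be the nearest-point projection, which is smooth and Lipschitz near $\mathcal M$. The difference quotients of $\Pi q_\epsilon$ converge almost everywhere to those of $q$. They are dominated by a constant times those of $q_\epsilon$, which converge in $L^2$. So $\|\Pi q_\epsilon-q\|+[\Pi q_\epsilon-q]\to0$, and $e^{-i\phi_0}\Pi q_\epsilon-w\to0$ in $H^{1/2}$. We may therefore assume that $w$ is smooth, with $\dot q\in L^2$ and with square-integrable tails as above.

Write $w$ in terms of smooth $\phi$ and $\theta$. On the left half-line $\dot\theta$, $u-u_h$ and $\sin\theta$ are square integrable. Hence $\theta-\theta_-\in H^1$ there, for some $\theta_-\in\pi\mathbb Z$. Cut off $\theta-\theta_-$ and $u-u_h$ smoothly between $t=-K$ and $t=-K-1$, and do the same on the right. This gives a switch $\tilde w$ that equals $w$ on $[-K,K]$. For $t<-K$, both $|\dot z|$ and $|\dot{\tilde z}|$ are at most $C(|\dot\theta|+|\theta-\theta_-|+|u-u_h|)$, and similarly for $t>K$. Thus $E[\tilde w-w]\le C\|\dot{\tilde z}-\dot z\|^2\to0$ as $K\to\infty$.
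\end{proof}

\section{A positive local loss}\label{C}

Let $F:=g-P/\Gamma$ and $\Gamma\le1$. We bound $F$ from below by the average of a non-negative function. The method is localization in time and freezing of coefficients, as in proofs of the sharp G{\aa}rding inequality~\cite{Hormander}. No constant in this appendix depends on the protocol or on $\Gamma$.

\emph{Kernels.} Call a real symbol $A$ regular if $A'$ is a Schwartz function. Then $A(\omega)=\int\check A(s)e^{i\omega s}ds$, where $\check A$ is a point mass at $0$ plus the principal value of a Schwartz function divided by $s$. For $f_\alpha$ the mass is $1/2$ and the remaining kernel is $iT_\alpha/[2\sinh(\pi T_\alpha s)]$. For $\Phi(t,s)$ periodic in $t$, set
\[
\Lambda_A[\Phi]:=\sum_\alpha\int ds\,\check A_\alpha(s)\,\av{\Phi(t,s)\,\bar w_\alpha(t)w_\alpha(t-s)} .
\]
Since $|w|=1$,
\begin{equation}\label{rule}
|\Phi-\Phi'|\le\epsilon\,(|s|^{1/2}+s^2)\quad\Longrightarrow\quad|\Lambda_A[\Phi]-\Lambda_A[\Phi']|\le C_A\,\epsilon .
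\end{equation}

\emph{The population is slow.} For $s>0$ we have $\psi^t=e^{-\Gamma s/2}\psi^{t-s}+\psi'$, where $\psi'$ is supported in $[t-s,t]$ and $|\psi'|\le\sqrt\Gamma$. Hence $\|\psi'\|^2\le\Gamma s$, and
\[
|(\psi^{t-s},f(D)\psi')|\le\Gamma\sum_\alpha\int_0^\infty\min(r,s)\,|\check f_\alpha(r)|\,dr\le C\Gamma\sqrt s .
\]
Equation~\eqref{G} then gives, for both signs of $s$,
\begin{equation}\label{slow}
|G(t,t-s)-p(t)|+|p(t-s)-p(t)|\le C\Gamma(|s|^{1/2}+|s|).
\end{equation}
Inserting the kernel of $f$ into Eq.~\eqref{G} also gives the exact equation
\begin{equation}\label{m}
\dot p=\Gamma(m-p),\qquad m(t):=\frac12-\sum_\alpha\int_0^\infty\frac{T_\alpha\,e^{-\Gamma s/2}}{\sinh(\pi T_\alpha s)}\,{\rm Im}[\bar w_\alpha(t)w_\alpha(t-s)]\,ds .
\end{equation}
For real periodic $q$, the terms with $s<0$ and $s>0$ on the right of the next equation are complex conjugates. This shows that
\begin{equation}\label{qm}
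\av{qm}=\Lambda_f\big[q(\max\{t,t-s\})\,e^{-\Gamma|s|/2}\big].
\end{equation}
Take $q=\lambda(p)$ and use $\av{\lambda(p)\dot p}=0$. Equations~\eqref{rule} and~\eqref{slow} yield
\begin{equation}\label{null}
\av{\lambda(p)\,[w^\dagger f(D)w-p]}=O(\Gamma).
\end{equation}

\emph{Truncation.} Let $B$ be smooth and odd, with $0\le B'\le1$, $B(\omega)=\omega$ for $|\omega|\le R$, and $B'=0$ for $|\omega|\ge R+1$. Let $B_\pm$ be the positive and negative parts of $\omega-B$. The symbols $B$ and $M:=\omega f+B_-$ are regular. Equations~\eqref{in}, \eqref{out} and~\eqref{pauli} give
\[
P/\Gamma\le\Lambda_M[e^{-\Gamma|s|/2}]-\Lambda_B[G(t,t-s)].
\]
By Eqs.~\eqref{rule} and~\eqref{slow}, the two arguments can be replaced by $1$ and $p(t)$, with an error at most $C_R\Gamma$. Using also Eq.~\eqref{null}, we obtain
\begin{gather}
F\ge{\rm Re}\,\av{w^\dagger a^R(p(t),D)\,w}-C_R\Gamma,\label{trunc}\\
a^R:=g-M+pB-\lambda(p)(f-p)=a-pB_+-(1-p)B_- .\nonumber
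\end{gather}
Here functions of $p(t)$ stand to the left of functions of $D$. We have $a^R=a$ for $|\omega|\le R$. For $\omega\ge R$ we have $a^R=g-(\omega+\lambda)f+p(B+\lambda)$, and negative $\omega$ is symmetric. So, for large $R$,
\begin{equation}\label{tail}
a^R\ge g/2+\min(p,1-p)\,(R-\max|\lambda|)\qquad(|\omega|\ge R).
\end{equation}
Thus the bounds~\eqref{a} and~\eqref{near} also hold for $a^R$, uniformly in large $R$.

Furthermore $|\partial_pa^R|^2\le C_Ra^R$. Near $p=0$ and $p=1$ this holds because $a^R\ge c$ and $\partial_pa^R$ is bounded. Elsewhere it follows from $0\le a^R(p+\epsilon,\omega)\le a^R+\epsilon\,\partial_pa^R+C_R\epsilon^2$, with $\epsilon$ a small negative multiple of $\partial_pa^R$.

\emph{Localization.} Let $\eta_1\ge0$ be smooth, even and supported in $[-1,1]$, with $\|\eta_1\|=1$. Put $\ell:=\Gamma^{-1/2}$ and $\eta(t):=\ell^{-1/2}\eta_1(t/\ell)$, and define
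\begin{equation}\label{rho}
v^r(t):=\eta(t-r)w(t),\qquad \rho(r):=(v^r,a^R(p(r),D)\,v^r)\ge0 .
\end{equation}
Note that $\|v^r\|=1$ and $\int\eta(t-r)\eta(t-s-r)\,dr=1+O(\Gamma s^2)$. By Eq.~\eqref{rule}, the average in Eq.~\eqref{trunc} differs by at most $C_R\Gamma$ from the average over $r$ of $(v^r,a^R(p(\cdot),D)v^r)$.

On the support of $v^r$, Eq.~\eqref{slow} gives $|p(t)-p(r)|\le C\sqrt\Gamma$. The symbol $a^R$ is a finite sum of smooth functions of $p$ times bounded functions of $\omega$, so we may expand around $p(r)$. The zeroth-order term is $\rho(r)$. The first-order term is at most $C\sqrt\Gamma\,\|\partial_pa^R(p(r),D)v^r\|\le C_R\sqrt{\Gamma\rho(r)}$, and the remainder is at most $C_R\Gamma$. Hence every protocol satisfies
\begin{equation}\label{garding}
F\ge\av\rho-C_R\sqrt{\Gamma\av\rho}-C_R\Gamma .
\end{equation}

We also need a local form of Eq.~\eqref{m}. Equation~\eqref{qm} holds for compactly supported $q$ if averages are replaced by integrals. Take $q(t)=\eta^2(t-r)$. The resulting weight differs from $\eta(t-r)\eta(t-s-r)$ by at most $C|s|/\ell$ in $L^1(dt)$. The smoothed population $\tilde p:=\eta^2*p=p+O(\sqrt\Gamma)$ therefore obeys
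\begin{equation}\label{local}
\frac{d\tilde p}{dr}=\Gamma\,\big[(v^r,f(D)v^r)-\tilde p(r)+O(\sqrt\Gamma)\big].
\end{equation}

\section{The upper bound on the power}\label{D}

Consider any sequence of protocols with $\Gamma\to0$. We pass to subsequences freely. If $\Gamma^{-2/3}F\to+\infty$ there is nothing to prove, and Eq.~\eqref{garding} gives $F\ge-C\Gamma$. So assume that $\Gamma^{-2/3}F$ has a finite limit $F_0$.

Let $R\to\infty$ so slowly that $C_R\Gamma^{1/6}\to0$. Equation~\eqref{garding} gives $\Gamma^{-2/3}\av\rho\le F_0+o(1)$. Fix $Y>0$. By averaging over translations, we can choose the origin of time so that $I:=[0,Y\Gamma^{-2/3}]$ satisfies
\begin{equation}\label{block}
\int_I\rho\,dr\le YF_0+o(1).
\end{equation}
Constants may now depend on $Y$ and $F_0$.

\emph{Step 1: the population stays near a working point.} The mean of $\rho$ on $I$ is $O(\Gamma^{2/3})$, and $p$ varies by $O(\Gamma^{1/3})$ on $I$. By Eq.~\eqref{a}, $p$ remains within $O(\Gamma^{1/3})$ of either $p^*$ or $1-p^*$. The particle-hole map preserves $\rho$, so we may assume it is $p^*$. By Eq.~\eqref{local}, the functions $\Gamma^{-1/3}[\tilde p(\Gamma^{-2/3}y)-p^*]$ are uniformly bounded and uniformly Lipschitz on $[0,Y]$. Along a subsequence they converge uniformly to a function $X(y)$. The same is true with $p$ in place of $\tilde p$.

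\emph{Step 2: one bath at a time.} Let $z_\alpha=e^{iu_\alpha t}w_\alpha$. For $r\in I$ and bounded $s$, the second bound in Eq.~\eqref{near} shows that translation by $s$ changes $\eta(\cdot-r)z$ by at most $C\sqrt{\rho(r)}$ in $L^2$. It changes $\eta$ by $O(\sqrt\Gamma)$. Hence
\[
\int\eta^2(t-r)\,|z(t+s)-z(t)|^2dt\le C[\rho(r)+\Gamma].
\]
Integrate over $r\in I$ and use Eq.~\eqref{well}. We find $\int_{I'}\nu(1-\nu)\,dt\le C$, where $I'$ is $I$ shortened by $\ell$ at each end.

The grouping of Appendix~\ref{B} now applies, and we may assume that the rescaled positions of the groups converge. Then $\nu(\Gamma^{-2/3}y)$ converges in $L^1(0,Y)$ to a step function $\nu_0$ with values in $\{0,1\}$. Each jump of $\nu_0$ in $(0,Y)$ is the limit of at least one crossing.

\emph{Step 3: the slope of $X$.} Since $|f_\alpha(\omega)-f_\alpha(u_\alpha)|\le C\min(1,|\omega-u_\alpha|)$, Eq.~\eqref{near} gives
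\[
(v^r,f(D)v^r)=p^*+\delta\,(2\|v^r_h\|^2-1)+O\big(\sqrt{\rho(r)}\big).
\]
The mean of $\sqrt\rho$ on $I$ tends to zero. Both $\|v_h^r\|^2$ and $\nu$ are averages of $|w_h|^2$ over times $o(\Gamma^{-2/3})$, so they have the same weak limit in the variable $y$. Equation~\eqref{local} yields $X'=\delta(2\nu_0-1)$. Thus $X$ is a sawtooth with slopes $\pm\delta$.

\emph{Step 4: each corner costs $\sigma$.} Let $t_0$ lie in a crossing associated with an interior corner of $X$, and put $S:=\int_{|r-t_0|<\ell}\rho\,dr$. Fix a small $\epsilon>0$. The points $r$ with $\eta_1((t_0-r)/\ell)\ge\epsilon$ carry at least $1-2\epsilon^2$ of the unit weight $\eta^2(t_0-r)\,dr$. One of them therefore satisfies
\[
\rho(r)\le\eta^2(t_0-r)\,S/(1-2\epsilon^2).
\]
For this $r$, the functions $v^r(t_0+\cdot)/\eta(t_0-r)$ are bounded by $C/\epsilon$. Their difference from $w(t_0+\cdot)$ tends to zero locally uniformly. The symbols $a^R(p(r),\cdot)$ satisfy the hypotheses of Lemma~\ref{l2}, by Eq.~\eqref{tail} and because $p(r)\to p^*$ and $R\to\infty$. The limit is a connection with $E\le\liminf S/(1-2\epsilon^2)$. Lemma~\ref{l3} and $\epsilon\to0$ give $\liminf S\ge\sigma$.

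\emph{Step 5: adding the losses.} Suppose that $X$ has $j$ interior corners. The $j$ windows of Step 4 are disjoint and have length $o(\Gamma^{-2/3})$. Outside them we use the first bound in Eq.~\eqref{near}. Equation~\eqref{block} becomes
\begin{equation}\label{count}
YF_0\ge j\sigma+\kappa\int_0^YX^2dy .
\end{equation}
A linear piece of length $L$ contributes at least $\delta^2L^3/12$ to the integral. By convexity of $L^3$, the right side is at least $YJ(Y/(j+1))-\sigma\ge YJ_*-\sigma$. Letting $Y\to\infty$ gives $F_0\ge J_*$, which is the upper bound on the power in Eq.~\eqref{law}.

Suppose now that $\Gamma^{2/3}\tau\to\tau_0$. If $\tau_0=0$, then $X$ is constant, which contradicts Step 3. In that case $\Gamma^{-2/3}F\to\infty$. If $\tau_0>0$, take $Y=Q\tau_0$ with a large integer $Q$. Then $X$ is $\tau_0$-periodic, with $2N\ge2$ corners per period, and $j\ge2NQ-1$. Applying convexity in each period, Eq.~\eqref{count} gives $YF_0\ge YJ(\tau_0/2N)-\sigma$. Letting $Q\to\infty$ proves the corresponding half of Eq.~\eqref{law2}.

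\section{Cycles that attain the bound}\label{E}

Fix a switch $w^0$, and let $\Gamma^{2/3}L\to L_0\in(0,\infty)$. Constants may depend on $w^0$ and $L_0$. On $[0,L]$ use the controls of the switch, centered at $L/2$. Extend them to be even and $2L$-periodic. This gives a hot stroke centered at $0$ and a cold stroke centered at $L$. The reversed switch also has cost $E[w^0]$.

Let $\xi_0$ be the triangular wave that vanishes at the stroke centers, with slope $\Gamma\delta$ in the hot stroke and $-\Gamma\delta$ in the cold one. In stroke $\alpha$, add $-\xi_0(t)/b_\alpha$ to $u$. Cut this term off smoothly within a fixed distance of the switching times. The added term and its derivatives are $O(\Gamma^{1/3})$, and each derivative of $w$ is uniformly bounded.

\emph{The population.} Call $t$ a bulk time if it is farther than $\Gamma^{-1/6}$ from the switching times. The other times form a fraction $O(\Gamma^{1/2})$ of the period. At a bulk time in stroke $\alpha$, and for $|s|<\Gamma^{-1/6}/2$,
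\begin{equation}\label{bulk}
\bar w_\alpha(t)w_\alpha(t-s)=e^{iu(t)s}+O(\Gamma s^2),\qquad u(t-s)=u(t)+O(\Gamma|s|).
\end{equation}
The kernel $\check f$ decays exponentially, so Eq.~\eqref{m} gives $m=f_\alpha(u(t))+O(\Gamma)$ at bulk times. At all times $m=O(1)$.

The error $x:=p-p^*-\xi_0$ obeys $\dot x=\Gamma(q-x)$, with $q:=m-p^*-\xi_0-\dot\xi_0/\Gamma$. At bulk times $q=(b/b_\alpha-1)\xi_0+O(\Gamma^{2/3})$, and $\xi_0$ is odd about each stroke center. Hence $\av q=O(\Gamma^{1/2})$ and $\av{|q|}=O(\Gamma^{1/3})$. The periodic solution is the convolution of $q$ over one period with $\Gamma e^{-\Gamma s}/(1-e^{-2\Gamma L})=[1+O(\Gamma L)]/2L$. Thus $x=O(\Gamma^{1/2})$ uniformly.

\emph{The power.} The kernel representation gives $|f^\Gamma-f|\le C\Gamma$, and $Dw$ is bounded. Equations~\eqref{exact} and~\eqref{null} therefore give
\[
F=\av Z+O(\Gamma),\qquad Z(t):={\rm Re}\,\big[w^\dagger a(p(t),D)\,w\big](t).
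\]
To evaluate $Z$, write $Df(D)w=f(D)Dw$. At bulk times Eqs.~\eqref{bulk} and~\eqref{taylor} give
\[
Z=a_\alpha(p(t),u(t))+O(\Gamma)=\kappa\xi_0^2+O(\Gamma^{5/6}).
\]
At the other times $p-p^*$ and the added term in $u$ are $O(\Gamma^{1/3})$. There $Z$ differs by $O(\Gamma^{1/3})$ from the density ${\rm Re}\,[w^{0\dagger}V(D)w^0]$ of the isolated switch, suitably translated or reversed. The integrated error is $O(\Gamma^{1/6})$ per period.

This density decays rapidly and has integral $E[w^0]$. To see this, write $V_\alpha(u_\alpha+k)=k^2U_\alpha(k)$, where $U_\alpha$ is smooth with bounded derivatives. Since $Dz^0$ is smooth and compactly supported, $U(D)Dz^0$ is a Schwartz function. One integration by parts gives $(Dz^0,U(D)Dz^0)=E[w^0]$.

Finally $\av{\xi_0^2}=\Gamma^2\delta^2L^2/12$, so
\[
F=\Gamma^{2/3}\Big[\frac{E[w^0]}{L_0}+\frac{\kappa\delta^2L_0^2}{12}+o(1)\Big].
\]
The cost $E[w^0]$ can be chosen arbitrarily close to $\sigma$. Taking $L_0=L_*$ completes the proof of Eq.~\eqref{law}, and taking $L=\tau/2N$ completes that of Eq.~\eqref{law2}.

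\end{document}
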